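# Sharp bounds and semiparametric inference in $L^2$-sensitivity analysis for longitudinal studies

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment is given repeatedly, one unmeasured confounder can affect every decision and every later measurement. The $L^2$-sensitivity analysis of Zhang and Zhao limits the average strength of confounding, but it covers a single decision. We solve the $L^2$-problem for any number of decisions, with no restriction on the memory of the confounder. The target may be the value of a dynamic or randomized regime, a contrast of regimes, or a coefficient of a linear marginal structural model. The sharp bounds are given by one backward and one forward recursion on the observed data distribution. For a single regime, the least favourable weight is determined by a running maximum of indices. The regime with the best guarantee is found by dynamic programming with one extra state variable. We construct one-step estimators that remain valid when the recursions are fitted incorrectly. They are efficient when all regression errors are $o_P(n^{-1/4})$, without any density or margin condition. We also give a sequence of studies in which the $L^2$-bounds shrink to a point, while limiting confounding separately at each decision leaves no information.

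## 1 Introduction

Causal inference for time-varying treatments usually rests on sequential ignorability: given the recorded history, each treatment decision is as good as random. Under this assumption, the g-formula [Robins, 1986] identifies the mean outcome of any treatment regime. The assumption cannot be tested, and it has to hold at every decision. A patient's unrecorded frailty, for example, can violate it throughout a study.

For one decision, sensitivity analysis is well developed. The marginal sensitivity model [Tan, 2006; Zhao et al., 2019] places an $L^\infty$-constraint on the gap between the observed and full data propensity scores. Dorn and Guo [2023] found its sharp bounds. Dorn et al. [2021] gave estimators that stay valid when the optimization step is misspecified. Zhang and Zhao [2022] instead measured confounding by the second moment of the propensity score ratio. They solved the resulting $L^2$-problem and developed efficient inference for it. The revised version of their article [Zhang and Zhao, 2026] adds a lower bound on the ratio that is needed for sharpness. Related average-case models are studied by Jin et al. [2022] and Huang and Pimentel [2025].

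Methods for several decisions fall into three groups. The first specifies a bias function that restores point identification [Robins et al., 2000; Brumback et al., 2004]. The second limits the reach of the confounder. It may act on one decision only [Namkoong et al., 2020], or be drawn afresh at each step, which permits robust Bellman equations and semiparametric inference [Bruns-Smith and Zhou, 2023; Bennett et al., 2024]. The third allows persistent confounders under $L^\infty$-constraints. In this group, Bonvini et al. [2022] bound the coefficients of marginal structural models, and Tan [2025] represents sharp population bounds through convex optimization. To our knowledge, neither sharp bounds nor efficient inference has been available for an average-case model with several decisions.

In Section 2, we show that the propensity score ratios compatible with the data are the end points of martingales that stay above the cumulative propensity score. We then solve the $L^2$-problem over this set. For a single deterministic regime, the problem is a discrete-time relative of portfolio choice without borrowing. The running maximum in our solution is known in that literature [He and Pagès, 1993; El Karoui and Jeanblanc-Picqué, 1998; Bank and El Karoui, 2004; El Karoui and Meziou, 2008]. Contrasts and randomized regimes need a more general recursion, because regimes that begin alike share their early potential covariates.

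In Section 3, we study statistical inference. Our recursion takes a maximum at every step. In dynamic programming, such maxima usually make the value nonregular at some distributions [Luedtke and van der Laan, 2016]. We show that the optimal value of our Lagrangian problem is pathwise differentiable at every distribution with overlap. Errors in fitting the recursion cause a bias that is of second order and always conservative. This leads to efficient estimators and simultaneous confidence bands. All proofs are in the appendices.

### 1.1 Preliminary: assumption & notation

Each unit contributes a trajectory $O=(X_1,Z_1,\dots,X_T,Z_T,X_{T+1})$. The $X_t$ are random vectors, and $X_{T+1}$ contains the outcome $Y$. The treatments $Z_t$ lie in a finite set $\mathcal Z$ with at least two elements. Let $H_t=(X_1,Z_1,\dots,Z_{t-1},X_t)$ be the history, so that $H_{T+1}=O$. Let $e_t(z)=\mathbb P(Z_t=z\mid H_t)$. We fix regular versions of all conditional distributions and usually omit the history from the arguments of a function.

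**Assumption 1.**

(i) $O_1,\dots,O_n$ are i.i.d. copies of $O\sim\mathbb P$.

(ii) Overlap: $e_t(z)\ge\rho$ for all $t$ and $z$ and some $\rho>0$.

(iii) Consistency: there are potential variables $X_{t+1}(z_1,\dots,z_t)$ with $X_{t+1}=X_{t+1}(Z_1,\dots,Z_t)$.

A *policy* $g$ is a known sequence of treatment probabilities $g_t(z)=g_t(z\mid H_t)$. A *regime* is a deterministic policy. Let $\mathbb P^g$ be the g-formula law, obtained from $\mathbb P$ by replacing each $e_t$ with $g_t$. Write $\mathbb E^g$ for its expectation and $\|f\|^2=\mathbb E^g[f^2]$. Set $\pi_0=1$ and

$$\pi_t=\prod_{s\le t}e_s(Z_s),\qquad \gamma_t=\prod_{s\le t}g_s(Z_s).$$

Then, for bounded $f$,

$$\mathbb E^g[\pi_tf(H_{t+1})]=\mathbb E[\gamma_tf(H_{t+1})].\tag{1}$$

The target $\theta$ is the mean that a known bounded function $u=u(O)$ would have if treatments were assigned by $g$. After rescaling, we take $0\le u\le1$. This covers the usual estimands.

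- The choice $u=Y$ gives the value of a policy.
- If $g$ chooses between two treatment sequences with a fair coin and $u=\pm2Y$ accordingly, then $\theta$ is their average treatment effect (ATE).
- If $g$ depends only on past treatments, each $g$-weighted least squares coefficient of the counterfactual means on known features of the treatments corresponds to $u=c(Z_1,\dots,Z_T)Y$ for a known $c$.

We discuss lower bounds throughout. Upper bounds follow on replacing $u$ with $1-u$.

## 2 IPW sensitivity analysis over time

### 2.1 Compatible propensity score ratios

For $\bar z=(z_1,\dots,z_T)$, let $D(\bar z)=(X_1,X_2(z_1),\dots,X_{T+1}(\bar z))$ be the potential path. Define the full data propensity score and the propensity score ratio by

$$e(\bar z,\bar x)=\mathbb P\{\bar Z=\bar z\mid D(\bar z)=\bar x\},\qquad h(O)=\pi_T/e(\bar Z,\bar X).$$

We call a law of the treatments and all potential variables *compatible* if it induces $\mathbb P$ and $e(\bar z,D(\bar z))>0$ almost surely for each $\bar z$. For such a law, inverse probability weighting (IPW) gives

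$$\theta=\mathbb E^g[hu].\tag{2}$$

Sequential ignorability gives $h=1$. When $T=1$, $h$ is the ratio $e(X)/e(X,Y)$ of Zhang and Zhao [2022].

**Definition 1.** The $L^2$-model with budget $\Sigma\ge1$ consists of the compatible laws with $\mathbb E^g[h^2]\le\Sigma$. The sharp lower bound $\psi(\Sigma)$ is the infimum of $\theta$ over this model.

Let $\mathcal H$ be the set of functions $h=q_{T+1}$, where $q_t=q_t(H_t)$ satisfy, $\mathbb P^g$-almost surely,

$$q_1=1,\qquad \mathbb E[q_{t+1}\mid H_t,Z_t]=q_t,\qquad q_{t+1}\ge\pi_t\qquad(1\le t\le T).\tag{3}$$

**Proposition 1.** Under Assumption 1, a function equals the ratio of some compatible law $\mathbb P^g$-almost surely if and only if it belongs to $\mathcal H$.

We call $\pi_t$ the *floor* at time $t$. As in the bounds of Manski [1990], it says that a counterfactual population must contain the units who actually received the treatments in question.

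The intermediate floors cannot be ignored. Take $T=2$, no baseline covariate, the regime $(1,1)$, $e_1(1)=1-\epsilon$ and $e_2(1)=1/2$. Suppose that $Y=X_2$ is a fair coin in the observed data. Then (3) confines $\theta$ to an interval of length $\epsilon$ for every $\Sigma$. A single-decision analysis of the cumulative weight keeps only the last floor, and it returns $[1/4,3/4]$ at $\Sigma=5/4$.

### 2.2 $L^2$-analysis

#### 2.2.1 Lagrangian formulation

For $\lambda>0$, consider

$$L(\lambda)=\inf_{h\in\mathcal H}\ \mathbb E^g\Big[hu+\frac{h^2}{2\lambda}\Big].\tag{4}$$

The solution has two passes. The *backward pass* starts from $M_{T+1}(q)=u+q/\lambda$. For $t=T,\dots,1$, it sets

$$\begin{aligned}
F_{t+1}(m)&=\inf\{q\ge\pi_t:M_{t+1}(q)\ge m\},\\
G_t(z,m)&=\mathbb E[F_{t+1}(m)\mid H_t,Z_t=z],\\
M_t(q)&=\sum_z g_t(z)\,G_t^{-1}(z,q),\qquad q\ge\pi_{t-1}.
\end{aligned}\tag{5}$$

The inverse of $G_t$ is taken in its second argument. The *forward pass* starts from $q_1=1$ and sets

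$$m_t=G_t^{-1}(Z_t,q_t),\qquad q_{t+1}=F_{t+1}(m_t).\tag{6}$$

Here $M_t(q)$ is the marginal cost of placing counterfactual mass $q$ on the history $H_t$, and $F_t(m)$ is the mass placed there at price $m$. The recursion averages masses over the next covariate and prices over the next treatment.

**Theorem 1.** Under Assumption 1, the passes (5) and (6) are well defined, and $h_\lambda=q_{T+1}$ is the $\mathbb P^g$-almost surely unique solution of (4). The sharp bound at the budget $\psi_1(\lambda):=\mathbb E^g[h_\lambda^2]$ is $\psi_2(\lambda):=\mathbb E^g[h_\lambda u]$. It is attained by one joint law of all the potential variables.

For a regime, the two inversions in (5) cancel.

**Corollary 1.** Let $g$ be a regime with decisions $d_t=d_t(H_t)$. Set $G_{T+1}(m)=\lambda(m-u)$ and

$$G_t(m)=\mathbb E\big[\max\{G_{t+1}(m),\pi_t\}\mid H_t,Z_t=d_t\big].$$

Let $\kappa_t$ be the unique root of $G_t(\kappa_t)=\pi_{t-1}$. Then, along the regime,

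$$h_\lambda=\max\Big\{\pi_T,\ \lambda\Big(\max_{t\le T}\kappa_t-u\Big)\Big\}.$$

For $T=1$, this is the hinge solution of Zhang and Zhao [2026]. For larger $T$, the least favourable ratio is still a hinge in the outcome. Its threshold is set by the largest index reached along the unit's history.

#### 2.2.2 Sensitivity value formulation

A *price system* consists of bounded functions $m_t(H_t,Z_t)$, $t\le T$, and $p_{T+1}(O)$ such that

$$\mu_t:=p_{t+1}-m_t\ge0\quad(1\le t\le T),\qquad\text{where } p_t:=\sum_zg_t(z)\,m_t(H_t,z)\text{ for }t\le T.$$

This definition does not involve $\mathbb P$. To each price system we attach two transformed outcomes,

$$A=p_1+\sum_{t=1}^T\gamma_t\mu_t,\qquad B=(p_{T+1}-u)^2.$$

**Theorem 2.** Under Assumption 1, for every $\lambda>0$ and $\Sigma>1$,

$$L(\lambda)=\max\Big\{\mathbb E[A]-\frac\lambda2\,\mathbb E^g[B]\Big\},\tag{7}$$

$$\psi(\Sigma)=\sup_{\lambda>0}\Big\{L(\lambda)-\frac{\Sigma}{2\lambda}\Big\}=\sup\Big\{\mathbb E[A]-\sqrt{\Sigma\,\mathbb E^g[B]}\Big\}.\tag{8}$$

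The maximum and the last supremum are over all price systems. The maximum is attained by the $m_t$ in (6) together with $p_{T+1}=u+h_\lambda/\lambda$. The identified set of $\theta$ is a closed interval with lower end point $\psi(\Sigma)$.

Each price system therefore gives a valid bound from one observed mean and one ordinary g-formula. By (8), the sensitivity value, which is the least budget compatible with $\theta\le\theta_0$, equals

$$\sup\ (\mathbb E[A]-\theta_0)_+^2\big/\,\mathbb E^g[B],$$

with $0/0=0$.

Because (7) is a maximum, we can optimize the regime at the same time. The device of adding a multiplier to the state is familiar from risk-sensitive control [Bäuerle and Ott, 2011]. For $m\in[0,1+1/\lambda]$, define

$$\begin{aligned}
W_{T+1}(m)&=\max_{\xi}\big\{\pi_T\,\xi-\lambda(\xi-u)^2/2\big\},\\
W_t(m)&=\max_{z,\,\xi}\big\{\pi_{t-1}\{1-e_t(z)\}\,\xi+\mathbb E[W_{t+1}(\xi)\mid H_t,Z_t=z]\big\},
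\end{aligned}$$

where $\xi$ ranges over $[m,1+1/\lambda]$. We write $L^d$ and $\psi^d$ for the values under a regime $d$.

**Corollary 2.** The bound $\psi^d(\Sigma)$ remains sharp if the budget is imposed on all regimes at once. The maximizers in the recursion above, started at $m=0$, define a regime that attains $\max_dL^d(\lambda)=\mathbb E[W_1(0)]$. For $\Sigma>1$,

$$\sup_d\psi^d(\Sigma)=\sup_{\lambda>0}\big\{\mathbb E[W_1(0)]-\Sigma/(2\lambda)\big\}.$$

### 2.3 Comparison: $L^\infty$-analysis vs. $L^2$-analysis

**Definitions.** Suppose that sequential ignorability holds given an unmeasured variable $U$, which may be a whole process. Let $\pi_T^U>0$ be the product of the treatment probabilities that also condition on $U$. Weighting by $1/\pi_T^U$ recovers the law of each potential path, so $h=\mathbb E[\pi_T/\pi_T^U\mid O]$. By Jensen's inequality,

$$\mathbb E^g[h^2]\le\Sigma_U:=\mathbb E\Big[\frac{\gamma_T}{\pi_T}\Big(\frac{\pi_T}{\pi_T^U}\Big)^2\Big].\tag{9}$$

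Our bounds thus hold for every confounder with $\Sigma_U\le\Sigma$, however long its memory.

**Accumulation over time.** A limit on each decision allows small biases to add up in the same direction. Kausik et al. [2024] showed that confounders with memory can defeat policy evaluation in this way. The next result shows how large the difference from a pooled budget can be.

**Proposition 2.** For each odd $T\ge3$, there is a study with binary treatments, a binary outcome and $e_t\equiv1/2$, in which a confounder $U$ moves every treatment probability to $(1\pm\delta)/2$, where $\delta=T^{-3/4}$. For the always-treat regime, as $T\to\infty$:

(i) the identified interval of the $L^2$-model with $\Sigma=\Sigma_U$ has length $O(T^{-1/4})$;

(ii) there are compatible laws with $\theta\to0$, and others with $\theta\to1$, whose confounder keeps every treatment probability in $[(1-\delta)/2,(1+\delta)/2]$.

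When both analyses are set to the true strength of $U$, the $L^2$-interval shrinks to a point and the decision-by-decision $L^\infty$-interval expands to $[0,1]$.

## 3 Statistical inference

### 3.1 One-step estimation

Fix $\lambda$. On a training sample, we estimate $e_t$ and form $\hat\pi_t$. We then run (5) and (6) with $\hat\pi_t$ in place of $\pi_t$ and a fitted regression $\hat G_t$ in place of $G_t$. This gives $\hat q_t$, $\hat m_t$ and $\hat p_{T+1}=u+\hat q_{T+1}/\lambda$, and hence $\hat A$ and $\hat B$.

We estimate $\mathbb E^g[\hat B]$ with the usual doubly robust score [Bang and Robins, 2005; Jiang and Li, 2016]. Set $\hat V_{T+1}=\hat B$. For $t=T,\dots,1$, regress $\hat V_{t+1}$ on $(H_t,Z_t)$ to obtain $\hat Q_t$, and set $\hat V_t=\sum_zg_t(z)\hat Q_t(H_t,z)$. The score for $L(\lambda)$ is

$$\hat\phi_\lambda=\hat A-\frac\lambda2\Big\{\hat V_1+\sum_{t=1}^T\frac{\gamma_t}{\hat\pi_t}\big(\hat V_{t+1}-\hat Q_t\big)\Big\}.$$

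Let $\phi_\lambda$ be the same expression with all nuisance functions at their true values. The estimator $\hat L(\lambda)$ is the $K$-fold cross-fitted average of $\hat\phi_\lambda$, with $K$ fixed [Chernozhukov et al., 2018].

**Assumption 2.** The $\hat e_t$ are probability vectors with entries at least $\rho$, and $|\hat Q_t|\le C_0$. Each $\hat G_t(z,\cdot)$ is continuous, nondecreasing, and strictly increasing where it exceeds $\hat\pi_t$. It also satisfies

$$\max\{\hat\pi_t,\lambda(m-1)\}\le\hat G_t(z,m)\le\max\{\hat\pi_t,\lambda m\},\tag{10}$$

where $\hat\pi_t$ is evaluated at $Z_t=z$.

These conditions concern only the shape of the fitted functions. The conditions on $\hat G_t$ hold automatically if it integrates $\hat F_{t+1}$ against any estimate of the conditional law of $X_{t+1}$.

Expectations below treat fitted functions as fixed. Define the regression errors

$$r_t^G=\hat G_t(Z_t,\hat m_t)-\mathbb E[\hat F_{t+1}(\hat m_t)\mid H_t,Z_t],\qquad r_t^Q=\hat Q_t-\mathbb E[\hat V_{t+1}\mid H_t,Z_t].$$

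Put $\varepsilon_G=\sum_t\|r_t^G\|$, $\varepsilon_Q=\sum_t\|r_t^Q\|$ and $\varepsilon_\pi=\sum_t\|\hat\pi_t-\pi_t\|$. The error of $\hat G_t$ matters only at the price visited by the forward pass.

**Theorem 3.** Under Assumptions 1 and 2, there is a constant $C=C(T,\rho,\lambda,C_0)$ such that

$$-C\big\{\varepsilon_\pi\varepsilon_Q+(\varepsilon_\pi+\varepsilon_G)^2\big\}\ \le\ \mathbb E[\hat\phi_\lambda]-L(\lambda)\ \le\ C\varepsilon_\pi\varepsilon_Q.$$

Moreover, $\mathbb E[(\hat\phi_\lambda-\phi_\lambda)^2]\le C(\varepsilon_\pi+\varepsilon_G+\varepsilon_Q)^2$.

The upper bound on the bias does not involve $\varepsilon_G$. It is the product of errors already present in an analysis that assumes ignorability. This extends the double validity of Dorn et al. [2021] to our setting.

**Theorem 4.** Under Assumption 1, $L(\lambda)$ is pathwise differentiable in the nonparametric model, with efficient influence function $\phi_\lambda-L(\lambda)$. Suppose also that Assumption 2 holds and that, in each fold,

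$$\varepsilon_\pi+\varepsilon_G=o_P(n^{-1/4}),\qquad\varepsilon_Q=o_P(1),\qquad\varepsilon_\pi\varepsilon_Q=o_P(n^{-1/2}).$$

Then $\hat L(\lambda)=n^{-1}\sum_i\phi_\lambda(O_i)+o_P(n^{-1/2})$. In particular, $\hat L(\lambda)$ is asymptotically normal and efficient.

The outcome may be discrete, and the indices $\kappa_t$ may tie with positive probability. Even for $T=1$, the theorem avoids the sup-norm rate for a conditional density estimator that Zhang and Zhao [2022, 2026] assume.

### 3.2 Simultaneous confidence bands

By (8), each $\lambda$ gives a line below the sensitivity curve $\Sigma\mapsto\psi(\Sigma)$. Take a finite set $\Lambda\subset(0,\infty)$. Let $\hat\sigma_\lambda^2$ be the sample variance of the cross-fitted scores $\hat\phi_{\lambda,i}$. With independent standard normal multipliers $N_i$, let $\hat c$ be the conditional $(1-\alpha)$-quantile of

$$\max_{\lambda\in\Lambda}\frac1{\sqrt n\,\hat\sigma_\lambda}\sum_{i=1}^nN_i\{\hat\phi_{\lambda,i}-\hat L(\lambda)\}.$$

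The lower band is

$$\hat\psi_-(\Sigma)=\max_{\lambda\in\Lambda}\Big\{\hat L(\lambda)-\frac{\hat c\,\hat\sigma_\lambda}{\sqrt n}-\frac\Sigma{2\lambda}\Big\}.$$

**Theorem 5.** Let Assumptions 1 and 2 hold. For each $\lambda\in\Lambda$ and each fold, suppose that $\varepsilon_\pi\varepsilon_Q=o_P(n^{-1/2})$ and $\mathbb E[(\hat\phi_\lambda-\bar\phi_\lambda)^2]=o_P(1)$. Here $\bar\phi_\lambda$ is any fixed function with positive variance, not necessarily $\phi_\lambda$. Then

$$\liminf_{n\to\infty}\ \mathbb P\big\{\hat\psi_-(\Sigma)\le\psi(\Sigma)\text{ for all }\Sigma\ge1\big\}\ge1-\alpha.$$

If the rates in Theorem 4 also hold on $\Lambda$, then, uniformly over $\Sigma=\psi_1(\lambda)$ with $\lambda\in[\min\Lambda,\max\Lambda]$,

$$\psi(\Sigma)-\hat\psi_-(\Sigma)\le O_P(n^{-1/2})+C'\operatorname{dist}(\lambda,\Lambda)^2,$$

where $C'$ depends only on $T$ and the end points of $\Lambda$.

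### 3.3 Long horizons

The constant in Theorem 3 can grow exponentially with $T$, as can the variance of the usual doubly robust estimator. The bound itself is more stable than this suggests. Write $\mathrm{TV}$ for total variation distance.

**Proposition 3.** Let $\mathbb P$ and $\tilde{\mathbb P}$ satisfy overlap with any constants, and let $L$ and $\tilde L$ be their values of (4). Put $c_T=(1+T\lambda)^2/(2\lambda)$. Then

$$|L-\tilde L|\le(T+1)\,\mathrm{TV}(\mathbb P,\tilde{\mathbb P})+c_T\,\mathrm{TV}(\mathbb P^g,\tilde{\mathbb P}^g).$$

In particular, suppose that each $X_t$ takes $S$ values, $e_t$ depends only on $X_t$, and $X_{t+1}$ depends on the past only through $(X_t,Z_t)$. Suppose that $\mathbb P^g(X_t=x,Z_t=z)\le c\,\mathbb P(X_t=x,Z_t=z)$ for all $t,x,z$. If $\tilde{\mathbb P}$ is the Markov law fitted by adding one to every count, then

$$\mathbb E|\tilde L-L|\le(T+1+c_T)\sqrt{2cTS^2|\mathcal Z|/n}.$$

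The required sample size is polynomial in $T$, $S$ and $c$. Only the observed law is assumed to be Markov, and the confounder may still have memory.

## 4 Discussion

We have extended $L^2$-analysis from one decision to a general longitudinal study while keeping sharp bounds, an explicit solution and efficient inference. The only price for fitting the recursion poorly is a more conservative bound.

The results have three limitations. First, we assume a bounded outcome and finitely many treatments at each decision. Second, following Zhang and Zhao, the ratio for each treatment sequence conditions on that sequence's own potential path. If the budget is placed on $\Sigma_U$ for a confounder shared by all sequences, our bounds remain valid by (9), but we do not claim that they are sharp for contrasts. Third, the results are theoretical, and the finite-sample behaviour of the estimators remains to be studied.

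# Appendices

## A Proof of Proposition 1

Let $\mathbb P_{\bar z}$ be the g-formula law of the covariates with the treatments fixed at $\bar z$. We use the same symbol for its marginals. With $\bar Z_t=(Z_1,\dots,Z_t)$ and similar notation for $X$, factorizing $\mathbb P$ gives

$$\mathbb P(\bar Z_t=\bar z_t,\ \bar X_{t+1}\in d\bar x_{t+1})=\pi_t\,\mathbb P_{\bar z}(d\bar x_{t+1}).\tag{11}$$

**Necessity.** By consistency, the left side of (11) for $t=T$ equals $e(\bar z,\bar x)$ times the law of $D(\bar z)$. Since $e>0$, that law is $h\,\mathbb P_{\bar z}$. Multiplying by $\gamma_Tu$, integrating and summing over $\bar z$ proves (2).

Let $q_t$ be the density of the first $t$ coordinates of $D(\bar z)$ with respect to $\mathbb P_{\bar z}$. It involves only $z_1,\dots,z_{t-1}$, so it is a function of $H_t$. Clearly $q_1=1$, and integrating out one coordinate gives the martingale relation. By consistency, (11) is a restriction of the law of the first $t+1$ coordinates of $D(\bar z)$. Hence $q_{t+1}\ge\pi_t$.

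**Sufficiency.** The relations (3) at time $t$ hold $\mathbb P$-almost surely on $\{\gamma_t>0\}$. On $\{\gamma_t=0\}$, redefine $q_{t+1}=q_t$, successively in $t$. Since $\pi_t\le\pi_{t-1}$, the relations now hold $\mathbb P$-almost surely. Also $q_t-\pi_t\ge\pi_{t-1}-\pi_t>0$.

Draw $O\sim\mathbb P$. For $t=1,\dots,T$ and each $\bar z_t$, set $X_{t+1}(\bar z_t)=X_{t+1}$ if $\bar z_t=\bar Z_t$. Otherwise draw $X_{t+1}(\bar z_t)$, with fresh randomness, from

$$\frac{q_{t+1}-\pi_t}{q_t-\pi_t}\ \mathbb P(dx_{t+1}\mid H_t,Z_t=z_t),$$

evaluated at the potential history already generated for $\bar z_t$. By (3), this is a probability distribution.

Suppose that the first $t$ coordinates of $D(\bar z)$ have density $q_t$. By (11), the event $\{\bar Z_t=\bar z_t\}$ contributes $\pi_t$ to this density, so its complement contributes $q_t-\pi_t$. After one more step, the two events contribute $\pi_t$ and $q_{t+1}-\pi_t$. By induction, $D(\bar z)$ has law $q_{T+1}\mathbb P_{\bar z}$. The full data propensity score is therefore $\pi_T/q_{T+1}>0$, and the ratio is $q_{T+1}$. $\square$

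## B Proofs of Theorems 1 and 2

### B.1 The two passes

We show by backward induction that $M_t$ is continuous and strictly increasing on $[\pi_{t-1},\infty)$, with

$$0\le M_t(q)-q/\lambda\le1.\tag{12}$$

This holds for $t=T+1$. Suppose that it holds for $t+1$. Then $F_{t+1}$ is continuous, nondecreasing, and strictly increasing where it exceeds $\pi_t$. Moreover,

$$\max\{\pi_t,\lambda(m-1)\}\le F_{t+1}(m)\le\max\{\pi_t,\lambda m\}.$$

Since $\pi_t$ is a function of $(H_t,Z_t)$, the function $G_t(z,\cdot)$ obeys the same bounds. It is continuous by dominated convergence. If $G_t(z,m)>\pi_t$, then $F_{t+1}(m)>\pi_t$ with positive conditional probability, so $G_t(z,m')>G_t(z,m)$ for all $m'>m$.

Thus $G_t^{-1}(z,\cdot)$ is defined, continuous and strictly increasing on $(\pi_t,\infty)$, with $G_t^{-1}(z,q)\in q/\lambda+[0,1]$. Overlap gives $\pi_{t-1}>\pi_t$, so averaging over $z$ completes the induction. All these functions are jointly measurable, because each inverse can be written as an infimum over rationals.

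In the forward pass, $q_{t+1}\ge\pi_t$ and $\mathbb E[q_{t+1}\mid H_t,Z_t]=G_t(Z_t,m_t)=q_t$. Hence $h_\lambda\in\mathcal H$. The prices in Theorem 2 satisfy $p_t=M_t(q_t)$ for all $t\le T+1$. Put $b_t=q_{t+1}-\pi_t$. The definition of $F_{t+1}$ gives

$$\mu_t\ge0,\qquad b_t\ge0,\qquad b_t\mu_t=0,\qquad q_{T+1}=\lambda(p_{T+1}-u).\tag{13}$$

Since $m_t\le1+q_t/\lambda$, we have $q_{t+1}\le q_t+\lambda$. If $\mu_t>0$, then $q_{t+1}=\pi_t\le q_t$, so $p_{t+1}\le1+q_t/\lambda\le1+m_t$. Therefore

$$0\le q_t\le1+T\lambda,\qquad0\le\mu_t\le1.\tag{14}$$

In particular, the prices are bounded and form a price system.

### B.2 A duality identity

Take any $h\in\mathcal H$, with its own $q_t$ and $b_t=q_{t+1}-\pi_t$, and any price system. Conditioning first on $(H_t,Z_t)$ and then on $H_t$ gives

$$\mathbb E^g[q_{t+1}m_t]=\mathbb E^g[q_tm_t]=\mathbb E^g[q_tp_t].$$

Hence $\mathbb E^g[q_{t+1}p_{t+1}]-\mathbb E^g[q_tp_t]=\mathbb E^g[(\pi_t+b_t)\mu_t]$. Summing over $t$ and using (1),

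$$\mathbb E^g[hp_{T+1}]=\mathbb E[A]+\sum_t\mathbb E^g[b_t\mu_t].\tag{15}$$

Write $J=\mathbb E[A]-\lambda\mathbb E^g[B]/2$. Completing the square gives

$$\mathbb E^g\Big[hu+\frac{h^2}{2\lambda}\Big]-J=\sum_t\mathbb E^g[b_t\mu_t]+\frac{\|h-\lambda(p_{T+1}-u)\|^2}{2\lambda}\ \ge0.\tag{16}$$

### B.3 Conclusion

By (13), the right side of (16) vanishes for $h_\lambda$ and its prices. This proves that $h_\lambda$ solves (4) and that (7) holds. With the same prices, (16) shows that any $h\in\mathcal H$ exceeds the minimum by at least $\|h-h_\lambda\|^2/(2\lambda)$. This gives uniqueness.

If $\mathbb E^g[h^2]\le\psi_1(\lambda)$, the optimality of $h_\lambda$ forces $\mathbb E^g[hu]\ge\psi_2(\lambda)$. Proposition 1 now completes the proof of Theorem 1.

The set $\{h\in\mathcal H:\|h\|^2\le\Sigma\}$ is closed, bounded and convex in $L^2(\mathbb P^g)$. It is therefore weakly compact, and its image under (2) is a closed interval.

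It remains to prove (8). By (15) and the Cauchy–Schwarz inequality, $\psi(\Sigma)$ is at least the last expression in (8). That expression is at least the middle one, by (7) and $\sqrt{\Sigma\,\mathbb E^g[B]}\le\lambda\mathbb E^g[B]/2+\Sigma/(2\lambda)$.

For the reverse inequality, note that $\psi$ is finite, convex and nonincreasing on $[1,\infty)$. So it has a subgradient $-a\le0$ at $\Sigma>1$. Also

$$L(\lambda)=\inf_{\Sigma'\ge1}\{\psi(\Sigma')+\Sigma'/(2\lambda)\}.$$

If $a>0$, then $\lambda=1/(2a)$ gives $L(\lambda)-\Sigma/(2\lambda)=\psi(\Sigma)$. If $a=0$, then $L(\lambda)\ge\psi(\Sigma)$ for every $\lambda$, and we let $\lambda\to\infty$. $\square$

## C Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Along a regime, $M_t=G_t^{-1}$, so $F_t(m)=\max\{G_t(m),\pi_{t-1}\}$. This gives the stated recursion. We have $m_1=\kappa_1$, and for $t\ge2$,

$$m_t=G_t^{-1}\big(\max\{G_t(m_{t-1}),\pi_{t-1}\}\big)=\max\{m_{t-1},\kappa_t\}.$$

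Finally, $h_\lambda=F_{T+1}(m_T)=\max\{\pi_T,\lambda(m_T-u)\}$. $\square$

*Proof of Corollary 2.* The law built in Appendix A keeps $q_t$ constant once a path leaves the regime $d$. For another regime $d'$, let $\tau$ be the first time at which $d$ and $d'$ disagree, with $\tau=T+1$ if they never do. Then $\tau$ is a stopping time, and $H_\tau$ has the same law under both regimes. Since $q_t$ is a martingale,

$$\mathbb E^{d'}[h^2]=\mathbb E^d[q_\tau^2]\le\mathbb E^d[h^2].$$

So this law meets the budget for every regime.

Any bounded nondecreasing sequence $\xi_t(H_t)$, $t\le T+1$, defines a price system with $m_t=p_t=\xi_t$. By (1) and summation by parts, its value is

$$J=\mathbb E^d\Big[\sum_{t\le T}(\pi_{t-1}-\pi_t)\xi_t+\pi_T\xi_{T+1}-\frac\lambda2(\xi_{T+1}-u)^2\Big].$$

Along $d$, the optimal prices have this form, with $\xi_t=\max_{s\le t}\kappa_s$ and $\kappa_{T+1}=u+\pi_T/\lambda$. By (12), they lie in $[0,1+1/\lambda]$. Thus $L^d(\lambda)$ is the maximum of $J$ over nondecreasing sequences in that interval.

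Maximizing jointly over $d$ and $\xi$ is a finite-horizon control problem with state $(H_t,\xi_{t-1})$. Its action sets are compact, and its rewards are uniformly Lipschitz in $\xi$. Measurable maximizers therefore exist, and backward induction gives the value functions $W_t$. The last claim follows from (8) on exchanging the two suprema. $\square$

## D Proof of Proposition 2

There are no covariates. Let $U_1,\dots,U_T$ be independent random signs. Given $U$, let the $Z_t$ be independent with $\mathbb P(Z_t=1\mid U)=(1+\delta U_t)/2$. Let every potential outcome equal $1\{\sum_tU_t>0\}$. Then the $Z_t$ are independent fair coins, $\theta=1/2$, and

$$\Sigma_U=\mathbb E\prod_t(1+\delta U_t)^{-1}=(1-\delta^2)^{-T}=1+O(T^{-1/2}).$$

Put $y=\mathbb E^g[Y]$. Every $h$ in the model satisfies

$$|\mathbb E^g[hY]-y|=|\mathbb E^g[(h-1)(Y-1/2)]|\le\sqrt{\Sigma_U-1}\,/2.$$

This proves (i). With (9), it also shows that $y\in[1/4,3/4]$ for large $T$.

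For (ii), set $y_t=y(1+\delta/3)^{t-T-1}$ for $t\le T+1$. Take the confounder to be $Y(\bar1)\sim\mathrm{Bern}(y_1)$. A unit that has been treated at all earlier times is treated at time $t$ with probability

$$\frac{y_{t+1}}{2y_t}=\frac{1+\delta/3}2\ \text{ if }Y(\bar1)=1,\qquad\frac{1-y_{t+1}}{2(1-y_t)}=\frac12\Big\{1-\frac{\delta y_t}{3(1-y_t)}\Big\}\ \text{ if }Y(\bar1)=0.$$

Both probabilities lie in the required range because $y_t\le3/4$. All other decisions are fair coins. For $\bar z\ne\bar1$, draw $Y(\bar z)$ independently from the observed law of $Y$ given $\bar Z=\bar z$.

By induction and Bayes' rule, $\mathbb P\{Y(\bar1)=1\mid Z_1=\dots=Z_{t-1}=1\}=y_t$ and $e_t=1/2$. Since $y_{T+1}=y$, the observed law is reproduced. Yet $\theta=y_1\to0$, because $T\delta\to\infty$. Applying the construction to $1-Y$ gives $\theta\to1$. $\square$

## E Proof of Theorem 3

Here $\lesssim$ hides constants that depend only on $T,\rho,\lambda,C_0$. Under Assumption 2, the argument of Appendix B.1 gives (12)–(14) for the fitted quantities, with $\hat b_t=\hat q_{t+1}-\hat\pi_t$. The fitted prices thus form a price system. Let $\hat J$ be its value of $J$ under the true law. Unhatted symbols refer to the true solution, and $\Delta$ denotes a fitted quantity minus its true value.

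**Step 1: an identity for the loss in sharpness.** We pair the errors in masses with the errors in prices, as in the monotonicity method for forward–backward equations [Hu and Peng, 1995]. Define

$$\mathcal E=\lambda\|\Delta p_{T+1}\|^2+\sum_t\mathbb E^g[b_t\hat\mu_t+\hat b_t\mu_t].$$

Every term is nonnegative. Applying (16) to $h_\lambda$ and the fitted prices gives

$$0\le L(\lambda)-\hat J=\frac\lambda2\|\Delta p_{T+1}\|^2+\sum_t\mathbb E^g[b_t\hat\mu_t]\le\mathcal E.\tag{17}$$

Since $\hat G_t(Z_t,\hat m_t)=\hat q_t$, we have $\mathbb E[\Delta q_{t+1}\mid H_t,Z_t]=\Delta q_t-r_t^G$. Together with $\Delta p_{t+1}=\Delta m_t+\Delta\mu_t$, this yields

$$\mathbb E^g[\Delta q_{t+1}\Delta p_{t+1}]-\mathbb E^g[\Delta q_t\Delta p_t]=\mathbb E^g[\Delta q_{t+1}\Delta\mu_t]-\mathbb E^g[r_t^G\Delta m_t].$$

Because $b_t\mu_t=\hat b_t\hat\mu_t=0$,

$$\Delta q_{t+1}\Delta\mu_t=\Delta\pi_t\Delta\mu_t-b_t\hat\mu_t-\hat b_t\mu_t.$$

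Sum over $t$, using $\Delta q_1=0$ and $\Delta q_{T+1}=\lambda\Delta p_{T+1}$. The result is

$$\mathcal E=\sum_t\mathbb E^g\big[\Delta\pi_t\Delta\mu_t-r_t^G\Delta m_t\big].\tag{18}$$

**Step 2: $\mathcal E$ controls all price errors.** Multiply $\Delta m_t=\Delta p_{t+1}-\Delta\mu_t$ by $b_t$, use $b_t\mu_t=0$, and condition on $(H_t,Z_t)$:

$$(q_t-\pi_t)\,\Delta m_t=\mathbb E[b_t\Delta p_{t+1}-b_t\hat\mu_t\mid H_t,Z_t].$$

By overlap, $q_t-\pi_t\ge\pi_{t-1}\{1-e_t(Z_t)\}\ge\rho^T$. This inequality takes the place of a margin condition. By (14), $b_t$ is bounded and $\|b_t\hat\mu_t\|^2\lesssim\mathbb E^g[b_t\hat\mu_t]\le\mathcal E$. Jensen's inequality then gives

$$\|\Delta p_t\|\le\|\Delta m_t\|\lesssim\|\Delta p_{t+1}\|+\sqrt{\mathcal E}.$$

Start from $\|\Delta p_{T+1}\|\lesssim\sqrt{\mathcal E}$ and induct backwards. We find that $\|\Delta p_t\|$, $\|\Delta m_t\|$ and $\|\Delta\mu_t\|$ are all $\lesssim\sqrt{\mathcal E}$. By (18) and the Cauchy–Schwarz inequality, $\mathcal E\lesssim(\varepsilon_\pi+\varepsilon_G)\sqrt{\mathcal E}$. Hence

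$$\mathcal E\lesssim(\varepsilon_\pi+\varepsilon_G)^2.\tag{19}$$

**Step 3: the g-formula term.** Since $\mathbb E^g[\hat Q_t]=\mathbb E^g[\hat V_t]$, telescoping gives $\mathbb E^g[\hat B]=\mathbb E[\hat V_1]-\sum_t\mathbb E^g[r_t^Q]$. By (1),

$$\mathbb E\Big[\frac{\gamma_t}{\hat\pi_t}(\hat V_{t+1}-\hat Q_t)\Big]=-\mathbb E^g\Big[\frac{\pi_t}{\hat\pi_t}\,r_t^Q\Big].$$

Therefore

$$\big|\mathbb E[\hat\phi_\lambda]-\hat J\big|=\frac\lambda2\Big|\sum_t\mathbb E^g\Big[\frac{\Delta\pi_t}{\hat\pi_t}\,r_t^Q\Big]\Big|\lesssim\varepsilon_\pi\varepsilon_Q.$$

With (17) and (19), this proves the bias bounds.

**Step 4: convergence of the score.** We have $\|\Delta B\|\lesssim\|\Delta p_{T+1}\|$ and

$$\|\Delta V_t\|\le\|\Delta Q_t\|\le\|r_t^Q\|+\|\Delta V_{t+1}\|.$$

So every nuisance error is $\lesssim\varepsilon_\pi+\varepsilon_G+\varepsilon_Q$ in the norm $\|\cdot\|$. Each term of $\hat\phi_\lambda-\phi_\lambda$ is either a function of $H_1$ or of the form $\gamma_tf(H_{t+1})$. By (1), $\mathbb E[\gamma_t^2f^2]\le\|f\|^2$. All nuisance functions are bounded and $\hat\pi_t\ge\rho^T$, so the last claim follows. $\square$

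## F Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Let $d\mathbb P_\eta=(1+\eta s)\,d\mathbb P$, where $s$ is bounded with mean zero. Every conditional distribution changes by a factor $1+O(\eta)$, uniformly. For small $\eta$, overlap holds with constant $\rho/2$.

Apply Theorem 3 with $\mathbb P_\eta$ as the truth and the nuisance functions of $\mathbb P$ as the fits. These satisfy Assumption 2 by Appendix B.1, and all three errors are $O(\eta)$. Thus $L_\eta(\lambda)=\mathbb E_\eta[\phi_\lambda]+O(\eta^2)$, which gives

$$L_\eta(\lambda)-L(\lambda)=\eta\,\mathbb E[\phi_\lambda s]+O(\eta^2).$$

Such scores $s$ are dense in the nonparametric tangent space, so $\phi_\lambda-L(\lambda)$ is the efficient influence function.

Now suppose that the score $\hat\phi_\lambda^{(k)}$ used on fold $k$ converges in mean square to a fixed $\bar\phi_\lambda$. Chebyshev's inequality, applied conditionally on the training folds, gives

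$$\hat L(\lambda)=\frac1K\sum_k\mathbb E[\hat\phi_\lambda^{(k)}]+\frac1n\sum_i\{\bar\phi_\lambda(O_i)-\mathbb E[\bar\phi_\lambda]\}+o_P(n^{-1/2}).\tag{20}$$

Under the stated rates, Theorem 3 shows that $\bar\phi_\lambda=\phi_\lambda$ and that the first term is $L(\lambda)+o_P(n^{-1/2})$. $\square$

*Proof of Theorem 5.* By Theorem 3, the first term in (20) is at most $L(\lambda)+o_P(n^{-1/2})$. The second term obeys a joint central limit theorem over $\Lambda$.

The scores are bounded and converge in mean square, so their sample covariance matrix is consistent. Hence $\hat c$ converges in probability to the $(1-\alpha)$-quantile of the maximum of the limiting standardized Gaussian vector. This maximum has a continuous distribution whose support is an interval.

With probability at least $1-\alpha-o(1)$, we therefore have $\hat L(\lambda)-\hat c\,\hat\sigma_\lambda/\sqrt n\le L(\lambda)$ for all $\lambda\in\Lambda$. Coverage follows because $L(\lambda)-\Sigma/(2\lambda)\le\psi(\Sigma)$ for every $\Sigma\ge1$.

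For the second claim, let $\Sigma=\psi_1(\lambda)$ and let $\lambda'\in\Lambda$ be nearest to $\lambda$. The optimality of $h_\lambda$ gives

$$\psi(\Sigma)-\Big\{L(\lambda')-\frac\Sigma{2\lambda'}\Big\}\le\Big(\frac1{2\lambda}-\frac1{2\lambda'}\Big)\{\psi_1(\lambda')-\psi_1(\lambda)\}.$$

The function $h_\lambda$ is the projection of $-\lambda u$ onto the closed convex set $\mathcal H\cap L^2(\mathbb P^g)$. So $\|h_\lambda-h_{\lambda'}\|\le|\lambda-\lambda'|$, and by (14) the right side is at most $C'(\lambda-\lambda')^2$. Theorem 4 supplies the $O_P(n^{-1/2})$ term. $\square$

## G Proof of Proposition 3

The optimal price system for either law is also a price system for the other. By (12)–(14), it satisfies $A-1/\lambda\in[0,T+1]$ and $\lambda B/2\in[0,c_T]$. Inserting each optimal system into (7) for the other law proves the first claim.

For the second claim, recall that $\mathbb E[1/(N+1)]\le1/\{(n+1)p\}$ when $N\sim\mathrm{Bin}(n,p)$. Consider the add-one estimate of a law $(a_1,\dots,a_k)$ from $N$ draws with counts $N_j$. Its expected Kullback–Leibler loss is at most its expected chi-squared loss,

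$$\sum_ja_j^2\,\mathbb E\Big[\frac{N+k}{N_j+1}\Big]-1\le\frac{k-1}{N+1}.$$

A conditioning cell of probability $p$ therefore has expected loss at most $k/(np)$. By the chain rule,

$$\mathbb E\,\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le\frac{S+TS|\mathcal Z|+TS^2|\mathcal Z|}n,\qquad\mathbb E\,\mathrm{KL}(\mathbb P^g\,\|\,\tilde{\mathbb P}^g)\le\frac{S+cTS^2|\mathcal Z|}n.$$

Since $c\ge1$, both are at most $3cTS^2|\mathcal Z|/n$. Pinsker's and Jensen's inequalities complete the proof. $\square$
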